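# A nonasymptotic entropy theorem for unnormalized Feynman–Kac particle models, with a worst-case criterion for linear growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cérou, Del Moral and Guyader showed that a population proportional to the time horizon controls the relative variance of a particle normalizing constant, under conditions that bound the ratios $Q_{p,n}(1)(x)/Q_{p,n}(1)(y)$ of the Feynman–Kac semigroup. We show that, when the error is measured by entropy or in $\mathbb L_1$, the supremum of this ratio can be replaced by a coefficient $\kappa_p$. This is the largest mean of the ratio over all couplings of two copies of a marginal of the path measure, plus an extra term if $Q_{p,n}(1)$ vanishes. The estimates hold for every population size and every unbiased selection scheme with conditionally independent draws. They need no mixing, drift or boundedness assumption.

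For multinomial selection we prove a converse for every prescribed law of the normalized function $Q_{p,n}(1)$. In the worst case over the models having this law at each time, a population proportional to the horizon suffices if and only if $\kappa<\infty$. For long horizons, the number of particles needed per time step is then $(\kappa-1)/\log(1+\kappa/v)$ up to universal constants, where $v$ is the second moment of the law. We also compute the exact worst-case growth rate of the second moment of the estimate, which is infinite unless the ratios are bounded.

*MSC:* Primary 65C35; 47D08; secondary 60E15; 60K35; 65C05

*Keywords:* Interacting particle systems; Feynman–Kac semigroups; Normalizing constants; Entropy; Rearrangement inequalities

## 1. Introduction

Likelihoods of hidden Markov models, partition functions and probabilities of rare events are all total masses of unnormalized Feynman–Kac measures. A system of $N$ interacting particles estimates such a mass without bias by a product of $n$ empirical means, and the basic question is how large $N$ must be in terms of $n$. Cérou, Del Moral and Guyader [3] proved that a multiple of $n$ is enough under strong mixing conditions. Their constant is a supremum over the state space, and it is infinite for many models on which the algorithm works well.

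This article identifies the quantity that should replace this supremum. It is an explicit integral, which depends only on the law of one real function at each time. We prove estimates that are linear in time whenever these integrals are bounded. We then show, for every law, that the resulting population size is optimal in the worst case up to a universal factor. The error has to be measured by something weaker than the variance, which may be infinite in the models that we cover.

Section 1.1 contains the statements, and Section 1.2 compares them with earlier work. Section 2 splits the population into ancestral families and estimates their correlations. Section 3 proves two complementary coupling lemmas. The upper bounds are derived in Section 4 and the lower bounds in Section 5. Section 6 treats two Gaussian examples.

We write $\mu(f)=\int f\,d\mu$, and we let kernels act on functions to their right and on measures to their left. The first three moments of a measure $\lambda$ on $[0,\infty)$ are denoted by $\lambda(1)$, $\lambda(t)$ and $\lambda(t^2)$. For a nonnegative random variable $Z$ with mean one, we set $\operatorname{Ent}(Z)=\mathbb E[Z\log Z]$. We use the conventions $0\log0=0$ and $0\cdot\infty=0$.

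### 1.1. The models and the main results

Fix a horizon $n\ge1$. Let $(X_p)$ be a Markov chain on a measurable space $E$, with initial law $\eta_0$ and transitions $M_p$. Let $G_p:E\to[0,\infty)$ be measurable potentials, possibly unbounded. Set
$$\gamma_p(f)=\mathbb E\Big[f(X_p)\prod_{l<p}G_l(X_l)\Big],\qquad \eta_p=\gamma_p/\gamma_p(1).$$
Our only standing assumption on the model is that $0<\gamma_p(1)<\infty$ for $p\le n$.

Put $Q_p(x,dy)=G_{p-1}(x)M_p(x,dy)$ and $Q_{p,r}=Q_{p+1}\cdots Q_r$. We also use the normalized kernels $\bar Q_p=Q_p/\eta_{p-1}(G_{p-1})$ and their products $\bar Q_{p,r}$, for which $\eta_p\bar Q_{p,r}=\eta_r$.

The particles $\xi_0^1,\dots,\xi_0^N$ are independent with law $\eta_0$. At time $p\ge1$, particle $k$ chooses a parent $A_p^k$, and then a position $\xi_p^k$ with law $M_p(\xi_{p-1}^{A_p^k},\cdot)$. We assume throughout that the pairs $(A_p^k,\xi_p^k)$, $1\le k\le N$, are independent given the past $\mathcal F_{p-1}$, and that
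$$\frac1N\sum_{k=1}^N\mathbb P(A_p^k=j\mid\mathcal F_{p-1})=\frac{G_{p-1}(\xi_{p-1}^j)}{\sum_lG_{p-1}(\xi_{p-1}^l)}.\tag{1.1}$$
Selection is *multinomial* when the parents are also conditionally identically distributed. This is the case $\alpha=0$ of [3]. Our assumption also covers every acceptance parameter $\alpha\in[0,1]$ of [3], as well as stratified and residual selection.

Define
$$\eta_p^N=\frac1N\sum_k\delta_{\xi_p^k},\qquad\gamma_p^N=\Big(\prod_{l<p}\eta_l^N(G_l)\Big)\eta_p^N,\qquad Z_p=\frac{\gamma_p^N(1)}{\gamma_p(1)}.$$
If all the potentials of a generation vanish, the later particle measures are zero. The relative error to be controlled is $Z_n-1$. Our bounds are expressed through the functions
$$h_p=\bar Q_{p,n}(1)=\frac{Q_{p,n}(1)}{\eta_pQ_{p,n}(1)},\qquad 0\le p\le n.$$

**Definition 1.1.** A *profile* is a probability measure $\nu$ on $[0,\infty)$ with mean one. Let $q:(0,1)\to(0,\infty)$ be the quantile function of the size-biased law $t\,\nu(dt)$, and let $q(1)=\sup q$. We set
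$$v(\nu)=\nu(t^2),\qquad\kappa(\nu)=\int_0^1\frac{q(s)}{q(1-s)}\,ds+\nu(\{0\})\,q(1),\qquad b(\nu)=\frac{\sup\operatorname{supp}\nu}{\inf\operatorname{supp}\nu}.$$
The profile $\nu_p$ of a model at time $p$ is the law of $h_p$ under $\eta_p$. Its coefficients are denoted by $v_p,\kappa_p,b_p\in[1,\infty]$.

To interpret these coefficients, suppose that $h_p>0$. Let $X$ and $X'$ both have law $h_p\eta_p$, which is the time $p$ marginal of the Feynman–Kac path measure, and consider the ratio $Q_{p,n}(1)(X)/Q_{p,n}(1)(X')$.

- Its largest possible value is $b_p$, the quantity bounded in [3, Lemma 4.1].
- Its mean for independent $X,X'$ is $v_p$. The sum $\sigma_n^2=\sum_{p<n}(v_p-1)$ is the variance in the central limit theorem for $Z_n$ under multinomial selection [6].
- Its largest mean over all couplings of $X$ and $X'$ is $\kappa_p$.

**Theorem 1.2.** *For every model and every $N\ge1$,*
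$$\operatorname{Ent}(Z_n)\le\sum_{p=0}^{n-1}\log\Big(1+\frac{\kappa_p-1}{N}\Big).\tag{1.2}$$
*Moreover, let $K\ge\sum_{p=0}^n\kappa_p$ and $V\ge\sum_{p=0}^nv_p$ be finite. For every measurable $f$ with $0\le f\le1$,*
$$\mathbb E\Big|\frac{\gamma_n^N(f)}{\gamma_n(1)}-\eta_n(f)\Big|\le4\min\Bigg\{\sqrt{\frac{K}{N\log(1+K/V)}},\ \sqrt{\frac VN}+\frac KN\Bigg\}.\tag{1.3}$$

An entropy bound gives confidence intervals of the same order as a variance bound. Indeed, Pinsker's inequality and the elementary bound $z\log z-z+1\ge3(z-1)^2/(2z+4)$ give, for $0<\varepsilon\le1$,
$$\mathbb E|Z_n-1|\le\sqrt{2\operatorname{Ent}(Z_n)},\qquad\mathbb P(|Z_n-1|\ge\varepsilon)\le3\varepsilon^{-2}\operatorname{Ent}(Z_n).\tag{1.4}$$

We turn to the converse. For a profile $\nu$ with coefficients $v,\kappa,b$, let $\mathcal C_n(\nu)$ be the class of models with horizon $n$ such that $\nu_0=\dots=\nu_{n-1}=\nu$. Put
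$$c(\nu)=\frac{\kappa-1}{\log(1+\kappa/v)},$$
with $c(\nu)=\infty$ when $\kappa=\infty$.

**Theorem 1.3.** *Let $\nu$ be any profile, and let selection be multinomial.*

(i) *For all $n,N\ge1$,*
$$\sup_{\mathcal C_n(\nu)}\mathbb E|Z_n-1|\le8\sqrt{c(\nu)\,n/N}.$$

(ii) *If $n,N\to\infty$ and $n/N\to\tau\in(0,\infty)$, then*
$$\limsup\ \inf_{\mathcal C_n(\nu)}\mathbb E\sqrt{Z_n}\le2^{\,1/2-\tau c(\nu)/32}.$$

(iii) *The coefficient in (1.2) is optimal up to a factor $4$:*
$$\liminf_{N\to\infty}\ \liminf_{n\to\infty}\ \frac Nn\sup_{\mathcal C_n(\nu)}\operatorname{Ent}(Z_n)\ge\frac{\kappa-1}4.$$

Thus a large universal multiple of $c(\nu)n$ particles makes $Z_n$ close to one in every model of the class. With a small universal multiple and a long horizon, there is a model in which $Z_n$ is close to zero with high probability. In particular, *a population proportional to $n$ suffices throughout the classes $\mathcal C_n(\nu)$ if and only if $\kappa(\nu)<\infty$.*

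The last theorem describes what the profiles imply about the variance. Let $a_p=\max_{p\le r\le n}\|\bar Q_{p,r}(1)\|_{\mathbb L_\infty(\eta_p)}$.

**Theorem 1.4.** *For every model and every $N\ge1$, each of the following estimates holds when its coefficients are finite:*
$$\mathbb E[Z_n^2]\le\prod_{p<n}\Big(1+\frac{(b_p-1)^2}{4b_pN}\Big),\qquad\operatorname{Var}(Z_n)\le\frac1N\sum_{p<n}(v_p-1)\prod_{l<p}\Big(1+\frac{a_l}N\Big).\tag{1.5}$$
*For multinomial selection, every profile $\nu$ and every $N\ge1$,*
$$\lim_{n\to\infty}\frac1n\log\sup_{\mathcal C_n(\nu)}\mathbb E[Z_n^2]=\log\Big(1+\frac{(b-1)^2}{4bN}\Big),\tag{1.6}$$
*where the right side is $+\infty$ if $b=\infty$.*

By (1.6), no bound $\mathbb E[Z_n^2]\le(1+C/N)^n$ can hold on all the classes $\mathcal C_n(\nu)$ unless $b<\infty$. This is why Theorem 1.2 uses entropy.

### 1.2. Some comments on the conditions and on earlier work

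The coefficient $\kappa_p$ is easy to estimate. We check in Section 3 that
$$v_p\le\kappa_p\le\|h_p\|_\infty\le\min(a_p,b_p),\tag{1.7}$$
and that, if $h_p>0$ almost everywhere,
$$\kappa_p\le v_p\,\|1/h_p\|_\infty,\qquad\kappa_p\le\sqrt{\eta_p(h_p^3)\,\eta_p(h_p^{-1})}.\tag{1.8}$$
Here the norms are essential suprema under $\eta_p$. Linear growth therefore follows from an upper bound on $h_p$ alone, from a lower bound and a second moment, or from two moments with no pointwise bound.

Both tails of the profile matter. If $\nu(\{0\})=0$, and if $q(1-s)\asymp s^{-\theta}$ and $q(s)\asymp s^{\theta'}$ as $s\to0$, then $v<\infty$ exactly when $\theta<1$, whereas $\kappa<\infty$ exactly when $\theta+\theta'<1$.

Theorem 5.1 of [3] states that $\mathbb E[Z_n^2]\le\prod_{p\le n}(1+C_p/(N-1))$, for constants $C_p$ built from mixing conditions. Lemmas 4.1 and 4.3 of that paper give $a_p\le C_p$. Since $v_p\le a_p$, the second estimate in (1.5) implies that theorem. Under their condition $(H)_m$ one also has $b_p\le C_p$, and the first estimate in (1.5) divides the coefficient by more than four. These two variance estimates are elementary. The main contributions here are Theorems 1.2 and 1.3.

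Linear variance bounds were extended to noncompact spaces, under multiplicative drift conditions, by Whiteley, Kantas and Jasra [19] and by Whiteley [18]. Schweizer [17] derived variance bounds from stability inequalities for the semigroup, and Andrieu, Lee and Vihola [1] worked with a uniform bound on the $a_p$. The regime $n/N\to\tau$ was studied for stable models in [2]. More recently, Le Fay, Chopin and Vihola [13] treated unbounded weights in sequential Monte Carlo samplers under spectral gap or mixing time assumptions. Del Moral, Gerber and Jasra [8] obtained time-uniform estimates for the normalized measures under Lyapunov conditions.

The closest result without a stability assumption that we know of is due to Golowich et al. [10, Theorem 3.2]. Under $\chi^2$ bounds analogous to $\sup_pv_p<\infty$ and a uniform bound on one-step density ratios, they bound the total variation bias of a sampled particle by $O(n/\sqrt N)$. They also observe that the variance of the normalizing constant can be exponentially large in their setting. Since $\mathbb E[Z_n\eta_n^N(f)]=\eta_n(f)$, the bias of $\eta_n^N$ is at most $\mathbb E|Z_n-1|$. Theorem 1.2 thus gives $O(\sqrt{n/N})$ under the different hypothesis $\sup_p\kappa_p<\infty$.

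Several ideas in the proofs have earlier sources. Entropy and size-biasing replace second moments in the work of Chatterjee and Diaconis [5] on importance sampling and of Lyons, Pemantle and Peres [15] on branching processes. Grouping particles by their initial ancestor comes from variance estimation [4, 12], and (2.3) below is an inequality version of an identity of Lee and Whiteley [12]. The pairing of opposite quantiles in Lemma 3.2 resembles the pooling rule of Rayo and Segal [16]. The lower bounds use the fact that resampling works against types with a large offspring variance, which is known in population genetics from Gillespie [9].

Our lower bounds concern the worst model with a given profile. These models may depend on $n$, and their potentials are unbounded when the profile is. An individual model may behave better.

## 2. Ancestral families and their correlations

The *family* $i$ consists of the descendants of $\xi_0^i$. Let $\mathcal F_{-1}$ be the trivial $\sigma$-field, and define
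$$\zeta_p^i=\frac{Z_p}N\sum_{k\text{ in family }i}\delta_{\xi_p^k},\qquad\mu_0^i=\frac{\eta_0}N,\qquad\mu_p^i=\zeta_{p-1}^i\bar Q_p\quad(p\ge1).$$
Put $\zeta_p=\sum_i\zeta_p^i=\gamma_p^N/\gamma_p(1)$ and $\mu_p=\sum_i\mu_p^i$. The measures $\mu_p^i$ are $\mathcal F_{p-1}$-measurable, and $\mu_p(1)=Z_p$.

**Lemma 2.1.** *For measurable $f,g\ge0$ and $i\ne j$,*
$$\mathbb E[\zeta_p^i(f)\mid\mathcal F_{p-1}]=\mu_p^i(f),\qquad\mathbb E[\mu_p^i(f)]=\eta_p(f)/N,\tag{2.1}$$
$$\mathbb E[\zeta_p(f)\zeta_p(g)\mid\mathcal F_{p-1}]\le\mu_p(f)\mu_p(g)+\frac1N\mu_p(1)\mu_p(fg),\tag{2.2}$$
$$\mathbb E[\mu_p^i(f)\mu_p^j(g)]\le\eta_p(f)\eta_p(g)/N^2.\tag{2.3}$$

**Proof.** The first identity follows from (1.1) and the relation $Z_p=Z_{p-1}\eta_{p-1}^N(G_{p-1})/\eta_{p-1}(G_{p-1})$. The second follows by induction on $p$.

Expand $\zeta_p(f)\zeta_p(g)$ as a sum over pairs of particles. By conditional independence and positivity, the off-diagonal terms contribute at most $\mu_p(f)\mu_p(g)$. The diagonal terms add up to $Z_p\zeta_p(fg)/N$. This gives (2.2).

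The product $\zeta_p^i(f)\zeta_p^j(g)$ has no diagonal terms, so its conditional mean is at most $\mu_p^i(f)\mu_p^j(g)$. Induction on $p$ gives (2.3). □

Since $\bar Q_ph_p=h_{p-1}$, the sequence
$$W_{-1}=1,\qquad W_p=\zeta_p(h_p)$$
is a nonnegative martingale, with $\mu_p(h_p)=W_{p-1}$ and $W_{n-1}=W_n=Z_n$. For any $\mathcal F_{p-1}$-measurable $z$, the conditional variance of $h_p(\xi_p^k)$ is at most the conditional mean of $(h_p(\xi_p^k)-z)^2$. Summing over the conditionally independent particles, we get
$$\operatorname{Var}(W_p\mid\mathcal F_{p-1})\le\frac1N\,\mu_p(1)\,\mu_p\big((h_p-z)^2\big).\tag{2.4}$$

We also need a standard fact about negative dependence, in the spirit of [14].

**Lemma 2.2.** *Let $(U_k,U_k')$, $k\le N$, be independent pairs of nonnegative random variables with $U_kU_k'=0$. If $\phi$ is bounded and nondecreasing, then $\phi(\sum U_k)$ and $\phi(\sum U_k')$ have nonpositive covariance.*

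**Proof.** For constants $y,y'\ge0$, the variables $\phi(y+U_k)-\phi(y)$ and $\phi(y'+U_k')-\phi(y')$ are nonnegative and have zero product. Their covariance is therefore nonpositive. Conditioning on the other pairs, we see that replacing $U_k'$ by an independent copy cannot decrease $\mathbb E[\phi(\sum U_l)\phi(\sum U_l')]$. After $N$ such replacements, the two sums are independent. □

## 3. Coupling properties of the profiles

For a Borel set $I\subset(0,1)$, let $\nu_I(f)=\int_If(q(s))\,q(s)^{-1}ds$. Then
$$\nu=\nu(\{0\})\delta_0+\nu_{(0,1)},\qquad\nu_I(1)=\int_I\frac1q,\qquad\nu_I(t)=|I|,\qquad\nu_I(t^2)=\int_Iq.\tag{3.1}$$
In particular $\int_0^1q=v$ and $\int_0^11/q=1-\nu(\{0\})$, so that $\kappa\le q(1)$. The functions $q(s)$ and $1/q(1-s)$ are both nondecreasing, so Chebyshev's integral inequality gives
$$\kappa\ge v\,(1-\nu(\{0\}))+\nu(\{0\})q(1)\ge v.$$
The last inequality in (1.7) holds because the essential infimum of $h_p$ is at most one. The two bounds in (1.8) follow from Hölder's inequality with exponents $(1,\infty)$ and $(2,2)$.

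For a finite measure $\lambda$ on $[0,\infty)$ with $0<\lambda(t)<\infty$, define
$$R(\lambda)=\frac{\lambda(1)\lambda(t^2)}{\lambda(t)^2}\in[1,\infty].$$
This ratio is unchanged when $\lambda$ is multiplied by a constant. The next two lemmas show that $\kappa$ controls, from above and from below, how large its average can be over a decomposition of $\nu$.

**Lemma 3.1.** *Let $\lambda^1,\dots,\lambda^k$ be random finite measures on $[0,\infty)$ such that $\mathbb E\sum_i\lambda^i$ is a profile $\nu$. Then, omitting the terms with $\lambda^i(t)=0$,*
$$\mathbb E\sum_i\lambda^i(t)R(\lambda^i)\le\kappa(\nu).$$

**Proof.** Split the factor $\lambda^i(1)$ into $\lambda^i(\{0\})+\lambda^i((0,\infty))$. Almost surely $\lambda^i(t^2)\le q(1)\lambda^i(t)$, so the first part contributes at most $\nu(\{0\})q(1)$.

For the second part, let $(T,T')$ have the law
$$\mathbb E\sum_i\frac{x\,\lambda^i(dx)\ y\,\lambda^i(dy)}{\lambda^i(t)}$$
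on $(0,\infty)^2$. Both marginals are equal to $t\,\nu(dt)$, and the second part is exactly $\mathbb E[T/T']$. The rearrangement inequality [11] states that the mean of a product of two nonnegative variables is at most the integral of the product of their quantile functions. The quantile functions of $T$ and $1/T'$ are $q(s)$ and $1/q(1-s)$ almost everywhere, and the result follows. □

**Lemma 3.2.** *Let $\nu$ be a profile and let $\beta<(\kappa(\nu)-1)/2$. There are an integer $J$ and positive measures $\lambda_1,\dots,\lambda_J$ such that*
$$\sum_j\lambda_j=\nu,\qquad\lambda_j(t)=\frac1J,\qquad\frac1J\sum_{j:\,R(\lambda_j)<\infty}\big(R(\lambda_j)-1\big)>\beta.$$

**Proof.** Call $\lambda(t)(R(\lambda)-1)$ the value of $\lambda$, and put $r(s)=q(s)/q(1-s)$. Fix $\varepsilon\in(0,1/2)$. Cut $[\varepsilon,1/2]$ into intervals $I$ and consider the measures $\nu_{I\cup(1-I)}$.

The functions $q$ and $1/q$ are bounded and monotone on $[\varepsilon,1-\varepsilon]$. By (3.1), as the mesh tends to zero, the total value of these measures tends to
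$$\int_\varepsilon^{1/2}\Big[\frac12\big(q(s)+q(1-s)\big)\Big(\frac1{q(s)}+\frac1{q(1-s)}\Big)-2\Big]ds=\frac12\int_\varepsilon^{1-\varepsilon}(r(s)-1)\,ds.$$
Add one more measure, $\nu(\{0\})\delta_0+\nu_{I_0}$ with $I_0=(1-\varepsilon,1-\varepsilon/2)$. Since $R(\nu_{I_0})\ge1$, its value is at least $\nu(\{0\})q(1-\varepsilon)$.

For small $\varepsilon$ and a fine mesh, we obtain finitely many measures with bounded supports and total value greater than $\beta$. Their sum is at most $\nu$, and its first moment is less than one.

From each such measure $\lambda$, extract $\lfloor J\lambda(t)\rfloor$ copies of $\lambda/(J\lambda(t))$. For large $J$, the total value of the copies still exceeds $\beta$. What remains of $\nu$ has first moment $k/J$ for some integer $k\ge1$, and we divide it into $k$ equal parts. □

## 4. Nonasymptotic estimates

We begin with the entropy and variance estimates. Let
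$$R_p=\frac{\mu_p(1)\mu_p(h_p^2)}{\mu_p(h_p)^2}\qquad\text{on }\{W_{p-1}>0\}.$$
This is the ratio $R$ of the image of $\mu_p$ under $h_p$. By (2.1), the mean of that image is $\nu_p$. Taking $z=\mu_p(h_p)/\mu_p(1)$ in (2.4) and applying Lemma 3.1, we obtain
$$\mathbb E\Big[\Big(\frac{W_p}{W_{p-1}}\Big)^2\Bigm|\mathcal F_{p-1}\Big]\le1+\frac{R_p-1}N,\qquad\mathbb E[W_{p-1}R_p]\le\kappa_p.\tag{4.1}$$

**Proof of (1.2).** If $Y\ge0$ has mean one, Jensen's inequality under the size-biased law gives $\mathbb E[Y\log Y]\le\log\mathbb E[Y^2]$. Apply this conditionally to $Y=W_p/W_{p-1}$, and note that $W_p=0$ when $W_{p-1}=0$. We get
$$\operatorname{Ent}(W_p)\le\operatorname{Ent}(W_{p-1})+\mathbb E\Big[W_{p-1}\log\Big(1+\frac{R_p-1}N\Big)\Big].$$
By Jensen's inequality under the probability measure $W_{p-1}\,d\mathbb P$ and by (4.1), the last term is at most $\log(1+(\kappa_p-1)/N)$. Summing over $p<n$ gives (1.2). □

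**Proof of (1.5).** Let $l$ and $u$ be the essential infimum and supremum of $h_p$. Almost surely $\mu_p$ is carried by $\{l\le h_p\le u\}$. Integrating $(h_p-l)(u-h_p)\ge0$ gives
$$2\sqrt{lu\,\mu_p(1)\mu_p(h_p^2)}\le\mu_p(h_p^2)+lu\,\mu_p(1)\le(l+u)\mu_p(h_p).$$
This is Kantorovich's inequality, $R_p-1\le(b_p-1)^2/(4b_p)$. The first estimate now follows from (4.1).

For the second, put $\Pi_p=\prod_{l<p}(1+a_l/N)$. We claim that, for $f\ge0$ and $p\le r\le n$,
$$\mathbb E[\mu_p(\bar Q_{p,r}1)\,\mu_p(f)]\le\Pi_p\,\eta_p(f).$$
This is an equality for $p=0$. Assume that it holds at time $p$, let $r>p$, and write $g=\bar Q_{p,r}1$ and $f'=\bar Q_{p+1}f$. The left side at time $p+1$ is $\mathbb E[\zeta_p(g)\zeta_p(f')]$. By (2.2) and the claim for the pairs $(p,r)$ and $(p,p)$, it is at most
$$\Pi_p\big(\eta_p(f')+\eta_p(gf')/N\big)\le\Pi_{p+1}\eta_{p+1}(f).$$
This proves the claim. We use it with $r=p$ and $f=(h_p-1)^2$, together with (2.4) for $z=1$, and add up the variances of the martingale increments. □

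The proof of (1.3) uses the families. By (2.3), the correlation that makes $\kappa_p$ larger than $v_p$ can only occur within a family, and it does little harm while the families are small. Put $w_p^i=\zeta_p^i(h_p)$.

**Lemma 4.1.** *Let $\varepsilon>0$ and $\psi(w)=w\log(1+w/\varepsilon)$. With $K,V$ as in Theorem 1.2,*
$$\sum_i\mathbb E\,\psi(w_n^i)\le\frac KN+\frac V{N\varepsilon}.$$

**Proof.** At time zero, $w_0^i=h_0(\xi_0^i)/N$. Since $\psi(w)\le w^2/\varepsilon$, we have $\sum_i\mathbb E\,\psi(w_0^i)\le v_0/(N\varepsilon)$.

Fix $p\ge1$ and $i$, and condition on $\mathcal F_{p-1}$. Then $w_p^i=\sum_kU_k$, where $U_k\ge0$ is the contribution of particle $k$. These variables are independent, and
$$\sum_k\mathbb E[U_k]=w:=w_{p-1}^i=\mu_p^i(h_p),\qquad\sum_k\mathbb E[U_k^2]=\frac{Z_p}N\mu_p^i(h_p^2).$$
In the $k$th term of $\psi(\sum_lU_l)=\sum_kU_k\log(1+\sum_lU_l/\varepsilon)$, apply Jensen's inequality to $\sum_{l\ne k}U_l$, whose mean is at most $w$. This gives
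$$\mathbb E\,\psi(w_p^i)\le\sum_k\mathbb E\Big[U_k\log\Big(1+\frac{w+U_k}\varepsilon\Big)\Big]\le\psi(w)+\frac{Z_p\,\mu_p^i(h_p^2)}{N(\varepsilon+w)}.$$
The last term vanishes when $w=0$. Otherwise, since $Z_p=\sum_j\mu_p^j(1)$, it is at most
$$\frac1N\,\frac{\mu_p^i(1)\mu_p^i(h_p^2)}{\mu_p^i(h_p)}+\frac1{N\varepsilon}\sum_{j\ne i}\mu_p^j(1)\mu_p^i(h_p^2).$$

Now sum over $i$ and take unconditional expectations. By Lemma 3.1, applied to the images of the $\mu_p^i$ under $h_p$, the first terms contribute at most $\kappa_p/N$. By (2.3), the second terms contribute at most $v_p/(N\varepsilon)$. Summing over $p$ proves the lemma. □

**Lemma 4.2.** *For $x>0$, let $H_x(w)=\min(w,x)^2+2x(w-x)_+$ and $D_x=\sum_i\mathbb E\,H_x(w_n^i)$. If $0\le f\le1$, then*
$$\mathbb E|\zeta_n(f)-\eta_n(f)|\le\sqrt{D_x}+D_x/x.$$

**Proof.** Put $y_{-1}^i=\eta_n(f)/N$ and $y_p^i=\zeta_p^i(\bar Q_{p,n}f)$. These are nonnegative martingales, with $\sum_iy_n^i=\zeta_n(f)$ and $y_n^i\le w_n^i$.

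The process $\chi_p^i=\min(y_p^i,x)$ is a bounded supermartingale. Write $\chi_p^i-\chi_{p-1}^i=S_p^i-C_p^i$, where $S_p^i$ is a martingale increment and $C_p^i\ge0$ is $\mathcal F_{p-1}$-measurable. Set
$$S^i=\sum_{p=0}^nS_p^i,\qquad C^i=(y_{-1}^i-x)_++\sum_{p=0}^nC_p^i.$$
Then
$$y_n^i-y_{-1}^i=S^i-C^i+(y_n^i-x)_+,\qquad\mathbb E[C^i]=\mathbb E(y_n^i-x)_+.\tag{4.2}$$
Moreover,
$$\mathbb E[(S_p^i)^2]=\mathbb E\big[(\chi_p^i)^2-(\chi_{p-1}^i-C_p^i)^2\big]\le\mathbb E\big[(\chi_p^i)^2-(\chi_{p-1}^i)^2+2xC_p^i\big].$$
Summing over $p$ gives $\mathbb E[(S^i)^2]\le\mathbb E\,H_x(y_n^i)\le\mathbb E\,H_x(w_n^i)$.

Each particle belongs to only one family. Lemma 2.2, applied conditionally on $\mathcal F_{p-1}$, therefore gives $\mathbb E[S_p^iS_p^j]\le0$ for $i\ne j$. Hence $\mathbb E[(\sum_iS^i)^2]\le D_x$. To conclude, sum the first identity in (4.2) over $i$ and use $2\sum_i\mathbb E(y_n^i-x)_+\le D_x/x$. □

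**Proof of (1.3).** By concavity of the logarithm,
$$H_x(w)\le2w\min(w,x)\le\frac{2x\,\psi(w)}{\log(1+x/\varepsilon)}.$$
Apply Lemma 4.1 with $\varepsilon=V/K$, and then the inequality $1/\log(1+u)\le1/u+1/2$:
$$D_x\le\frac{4xK}{N\log(1+xK/V)}\le\frac{4V}N+\frac{2xK}N.$$
The error in (1.3) never exceeds $2$. By Lemma 4.2 with $x=1$, it is therefore at most $2\sqrt{D_1}$, which gives the first bound. For $x=2\sqrt{V/N}+2K/N$ we have $D_x\le x^2$, so the error is also at most $2x$. This completes the proof of Theorem 1.2. □

**Proof of Theorem 1.3(i).** We may assume $\kappa<\infty$. If $\kappa\ge2$, use (1.3) with $f=1$, $K=2n\kappa$ and $V=2nv$, and note that $\kappa\le2(\kappa-1)$. If $\kappa<2$, use (1.2) and (1.4), together with $\log(1+\kappa/v)\le\log3$. □

## 5. Extremal models

In this section selection is multinomial. We construct models in which each particle inherits a label, and each label carries one piece of a decomposition of the profile $\nu$.

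Choose positive numbers $c_1,\dots,c_J$ with sum one. For each $p<n$, choose positive measures $\lambda_{p,1},\dots,\lambda_{p,J}$ such that
$$\sum_u\lambda_{p,u}=\nu,\qquad\lambda_{p,u}(t)=c_u.$$
On $E=\{1,\dots,J\}\times[0,\infty)$, set $\eta_0(\{u\}\times dt)=\lambda_{0,u}(dt)$ and, for $1\le p<n$,
$$G_{p-1}(u,t)=\frac{\lambda_{p,u}(1)}{c_u}\,t,\qquad M_p((u,t),\cdot)=\delta_u\otimes\frac{\lambda_{p,u}}{\lambda_{p,u}(1)}.$$
Finally, let $G_{n-1}(u,t)=t$ and let $M_n$ be the identity.

Forward induction gives $\gamma_p(\{u\}\times dt)=\lambda_{p,u}(dt)$ for $p<n$, and $\gamma_n(1)=1$. Backward induction gives $h_p(u,t)=t$ for $p<n$. The model therefore belongs to $\mathcal C_n(\nu)$.

Let $W_p^u$ be the part of $W_p$ contributed by the particles with label $u$, with $W_{-1}^u=c_u$. These are nonnegative martingales, and $Z_n=\sum_uW_{n-1}^u$. For a finite measure $\lambda$ with $0<\lambda(t)<\infty$, put
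$$Y_N(\lambda)=\frac{T_1+\dots+T_N}{N\,\mathbb E[T_1]},$$
where the $T_k$ are independent with law $\lambda/\lambda(1)$. This variable has mean one and variance $(R(\lambda)-1)/N$.

**Lemma 5.1.** *Let $\phi$ be continuous and convex on $[0,\infty)$, and let $0\le p<n$. On $\{W_{p-1}^u>0\}$,*
$$\mathbb E\big[\phi(W_p^u/W_{p-1}^u)\mid\mathcal F_{p-1}\big]\ge\mathbb E\,\phi\big(Y_N(\lambda_{p,u})\big).$$

**Proof.** Given $\mathcal F_{p-1}$, the new particles are independent and identically distributed. Each has label $u$ with some probability $\theta>0$, and in that case its second coordinate has law $\lambda_{p,u}/\lambda_{p,u}(1)$. The ratio $W_p^u/W_{p-1}^u$ has conditional mean one, so it has the law of
$$\frac1N\sum_{k=1}^N\frac{\epsilon_k}\theta\,\frac{T_k}{\mathbb E[T_1]},$$
where the $\epsilon_k$ are independent Bernoulli variables with mean $\theta$, independent of the $T_k$. The conditional mean of this sum given the $T_k$ is $Y_N(\lambda_{p,u})$. Jensen's inequality concludes the proof. □

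We have $\operatorname{Ent}(Y)=\mathbb E[Y\log Y-Y+1]$ and $1-\mathbb E\sqrt Y=\frac12\mathbb E(\sqrt Y-1)^2$, and both integrands are nonnegative. When $R(\lambda)<\infty$, the central limit theorem and Fatou's lemma therefore give
$$\liminf_NN\operatorname{Ent}(Y_N(\lambda))\ge\frac{R(\lambda)-1}2,\qquad\liminf_NN\big(1-\mathbb E\sqrt{Y_N(\lambda)}\big)\ge\frac{R(\lambda)-1}8.\tag{5.1}$$

**Proof of Theorem 1.3(iii).** Fix $\beta<(\kappa-1)/2$ and take $\lambda_{p,u}=\lambda_u$ from Lemma 3.2. We have $Z_n\log Z_n\ge\sum_uW_{n-1}^u\log W_{n-1}^u$. Applying Lemma 5.1 at each step with $\phi(y)=y\log y$, we obtain
$$\operatorname{Ent}(Z_n)\ge\frac nJ\sum_u\operatorname{Ent}(Y_N(\lambda_u))-\log J.$$
By (5.1), the iterated lower limit in (iii) is at least $\beta/2$. Let $\beta$ increase to $(\kappa-1)/2$. □

**Proof of (1.6).** The upper bound follows from (1.5), and the case $b=1$ is trivial. Otherwise, take $x<y$ in the support of $\nu$. If $x>0$, then $R(y\delta_x+x\delta_y)-1=(y-x)^2/(4xy)$. If $x=0$, then $R(\delta_0+\theta\delta_y)\to\infty$ as $\theta\to0$.

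Replace each Dirac mass by $\nu$ conditioned on a small neighbourhood of its atom, and multiply by a small constant. This produces measures $\lambda\le\nu/2$ for which $R(\lambda)-1$ is arbitrarily close to $(b-1)^2/(4b)$, or arbitrarily large if $b=\infty$.

Use two labels, with $\lambda_{p,1}=\lambda$ and $\lambda_{p,2}=\nu-\lambda$. Lemma 5.1 with $\phi(y)=y^2$ gives
$$\mathbb E[Z_n^2]\ge\mathbb E[(W_{n-1}^1)^2]\ge\lambda(t)^2\Big(1+\frac{R(\lambda)-1}N\Big)^n.$$
This proves (1.6) and completes the proof of Theorem 1.4. □

For Theorem 1.3(ii) we need an estimate that does not depend on the number $J$ of labels. We use the first half of the time interval to let resampling eliminate most of them.

**Lemma 5.2.** *Consider generations $0,\dots,n_0$ of $N$ individuals, carrying independent weights with law $\nu$. Each individual chooses its parent independently, with probabilities proportional to the weights of the previous generation, or uniformly if these all vanish. Let $L$ be the number of distinct ancestors at time $0$ of generation $n_0$. If $N\to\infty$ and $n_0/N\to\tau/2\in(0,\infty)$, then*
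$$\limsup\mathbb E[L]\le1+\frac8{\tau v}.$$

**Proof.** Let $L_l$ be the number of ancestors at time $n_0-l$, and put $d_l=\mathbb E[L_l]-1$. The normalized weights $\omega_1,\dots,\omega_N$ of generation $n_0-l-1$ are independent of $L_l$. Given these weights and $L_l=k$, the mean of $L_l-L_{l+1}$ is $\sum_j[k\omega_j-1+(1-\omega_j)^k]$.

Since $(1-\omega)^i\le1/(1+i\omega)$, we have
$$k\omega-1+(1-\omega)^k=\omega\sum_{i=0}^{k-1}\big(1-(1-\omega)^i\big)\ge\frac{((k-1)\omega)^2}{2(1+(k-1)\omega)}.$$
The function $y^2/(1+y)$ is convex. By Jensen's inequality,
$$d_{l+1}\le d_l-\tfrac12d_l^2\,g_N(d_l),\qquad\text{where }g_N(d)=\mathbb E\sum_j\frac{\omega_j^2}{1+d\omega_j}.$$
Consequently $1/d_{l+1}\ge1/d_l+g_N(d_l)/2$, with the convention $1/0=\infty$.

Convexity also gives $g_N(d_l)\ge1/(N+d_l)\ge1/(2N)$, so that $d_l\le4N/l$. Hence there is a constant $d$ such that $d_l\le d$ for all $l\ge n_0/2$ and all large $N$.

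By the law of large numbers, $N\omega_1$ converges in distribution to $\nu$. Fatou's lemma gives
$$\liminf Ng_N(d)=\liminf\mathbb E\Big[\frac{(N\omega_1)^2}{1+d\omega_1}\Big]\ge v.$$
The function $g_N$ is decreasing. Summing the recursion over $n_0/2\le l<n_0$, we find $\liminf1/d_{n_0}\ge\tau v/8$. □

**Proof of Theorem 1.3(ii).** Fix $\beta<(\kappa-1)/2$ and take $\lambda_1,\dots,\lambda_J$ from Lemma 3.2, with indices read modulo $J$. Let $n_0=\lfloor n/2\rfloor$ and $c_u=1/J$, and set
$$\lambda_{p,u}=\nu/J\quad(p\le n_0),\qquad\lambda_{p,u}=\lambda_{u+p}\quad(n_0<p<n).$$

Up to time $n_0$, or to extinction if this comes first, the genealogy is that of Lemma 5.2. At most $L$ of the variables $W_{n_0}^u$ are therefore nonzero. Two applications of the Cauchy–Schwarz inequality give
$$\sum_u\mathbb E\sqrt{W_{n_0}^u}\le\mathbb E\sqrt{LW_{n_0}}\le\sqrt{\mathbb E[L]}.$$

After time $n_0$, every label meets each piece $\lambda_j$ once in any $J$ consecutive steps. Put $\rho_j=\mathbb E\sqrt{Y_N(\lambda_j)}\le1$. Lemma 5.1 with $\phi(y)=-\sqrt y$ yields
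$$\mathbb E\sqrt{Z_n}\le\sum_u\mathbb E\sqrt{W_{n-1}^u}\le\sqrt{\mathbb E[L]}\ \Big(\prod_{j=1}^J\rho_j\Big)^{\lfloor(n-1-n_0)/J\rfloor}.$$
By (5.1), the upper limit of the last factor is at most $e^{-\tau\beta/16}$. Using Lemma 5.2 and letting $\beta$ increase to $(\kappa-1)/2$, we get
$$\limsup\ \inf_{\mathcal C_n(\nu)}\mathbb E\sqrt{Z_n}\le\Big(1+\frac8{\tau v}\Big)^{1/2}e^{-\tau(\kappa-1)/32}.\tag{5.2}$$
This settles the case $\kappa=\infty$.

If $\kappa<\infty$, put $x=\tau c(\nu)$ and $\ell=\log(1+\kappa/v)\ge\log2$, so that $\tau(\kappa-1)=x\ell$. For $x\le16$ the assertion follows from $\mathbb E\sqrt{Z_n}\le1$. For $x>16$ we have $x\ell>8$, and so $8/(\tau v)\le\kappa/v$. The right side of (5.2) is then at most $e^{\ell(1/2-x/32)}\le2^{1/2-x/32}$. □

## 6. Application to Gaussian models

Our first example concerns the exponential potentials used to drive particles towards a rare event, as in Del Moral and Garnier [7]. Let $X_p=B_pX_{p-1}+\varepsilon_p$ in $\mathbb R^d$, where the matrices $B_p$ are arbitrary and $X_0,\varepsilon_1,\varepsilon_2,\dots$ are independent Gaussian vectors. Take $G_p(x)=e^{\langle\theta_p,x\rangle}$.

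Then $\eta_p$ is Gaussian, with the same covariance $\Sigma_p$ as $X_p$. The function $h_p$ is proportional to $e^{\langle\vartheta_p,x\rangle}$, where $\vartheta_n=0$ and $\vartheta_p=\theta_p+B_{p+1}^{\mathsf T}\vartheta_{p+1}$. The profile and its size-biased version are both lognormal, with logarithmic variance $s_p^2=\langle\vartheta_p,\Sigma_p\vartheta_p\rangle$. Hence
$$v_p=e^{s_p^2},\qquad\kappa_p=e^{2s_p^2}=v_p^2,$$
whereas $a_p=b_p=\infty$ as soon as $s_p>0$. By (1.2),
$$\operatorname{Ent}(Z_n)\le\Big(1+\max_{p<n}v_p\Big)\frac{\sigma_n^2}N.$$
This holds for all $n$, $N$ and $d$, whether or not the chain is stable.

In the second example the variance is infinite and yet the entropy bound is linear. Let
$$X_p=\tfrac12X_{p-1}+\varepsilon_p,\qquad\varepsilon_p\sim\mathcal N(0,1),\qquad X_0\sim\mathcal N(0,\tfrac32),\qquad G_p(x)=G(x)=e^{x^2/12},$$
with $X_0,\varepsilon_1,\varepsilon_2,\dots$ independent.

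**Proposition 6.1.** *In this model, $\operatorname{Ent}(Z_n)\le0.6\,n/N$ for all $n$ and $N$. On the other hand, $\operatorname{Var}(Z_n)=\infty$ for all $n\ge5$ and all $N$.*

**Proof.** A Gaussian integration shows that $\eta_p=\mathcal N(0,3/2)$ for all $p$. It also shows that $h_p$ is proportional to $e^{u_{n-p}x^2/2}$, where
$$u_0=0,\qquad u_{k+1}=\frac16+\frac{u_k}{4(1-u_k)}.$$
This recursion preserves the interval $[0,1/4]$. With $u=u_{n-p}$, the first bound in (1.8) gives
$$\kappa_p\le\frac{\eta_p(e^{ux^2})}{\eta_p(e^{ux^2/2})}=\Big(\frac{1-3u/2}{1-3u}\Big)^{1/2}\le\sqrt{5/2}<1.6.$$
The entropy estimate follows from (1.2).

Let $M$ be the transition of the chain, and put $\Theta_p(f)=\mathbb E[\gamma_p^N(1)^2\eta_p^N(f)]$ for $f\ge0$. Keeping only the diagonal terms in a product of two empirical means, we get
$$\Theta_{p+1}(f)=\mathbb E\big[\gamma_p^N(1)^2\,\eta_p^N(G)\,\eta_p^N(GMf)\big]\ge\frac1N\Theta_p(G^2Mf).$$
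Therefore $\mathbb E[\gamma_n^N(1)^2]\ge N^{-n}\,\mathbb E\prod_{p<n}G(X_p)^2$.

For $n=5$, the last expectation is a positive multiple of $\eta_0(e^{u_5'x^2/2})$, where $u_k'$ follows the recursion above with $1/3$ in place of $1/6$. The successive values are
$$u_1'=\tfrac13,\qquad u_2'=\tfrac{11}{24},\qquad u_3'=\tfrac{85}{156},\qquad u_4'=\tfrac{539}{852},\qquad u_5'>\tfrac34.$$
Since $u_5'>2/3$, this integral is infinite. As $G\ge1$, the expectation is also infinite for every larger $n$. □
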